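\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal Approximation Rates for Norm-Constrained ReLU CNNs in Korobov Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well one-channel ReLU convolutional neural networks (CNNs) of depth $L$ approximate Korobov functions of mixed smoothness $m+1$ on $[0,1]^d$, when the product of the $\ell_1$ norms of the filters and the output weights is at most $M$. For every $M$ between a fixed power of $L$ and $2^L$, the worst-case $L_p$ error is $(L\log M)^{-3(m+1)/2}$ up to a power of $\log L$. If $1<p<\infty$ and $\log M\ge(\log L)^d$, our upper and lower bounds agree up to constants. Thus the order $m+1$ of Li and Zhang can be raised to $3(m+1)/2$, and no further, by networks of polynomial norm, and to $3(m+1)$ by networks of exponential norm. We also find the exact order of the metric entropy of these networks. The lower bound comes from the diffusive spreading of a signal in a single channel. The matching construction stores data in the obstacles of a killed random walk.
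\end{abstract}

\section{Introduction}
Approximation rates of deep ReLU networks are known for many classical smoothness classes, see, e.g., \cite{Ya17,Ya18,LSYZ,Si}. For Korobov functions, whose smoothness is measured by mixed derivatives, sparse grids \cite{BG} lead to rates in which the dimension affects only constants and logarithmic factors \cite{LZ2,YF}.

For the one-channel CNNs of Zhou \cite{Zh}, and ignoring logarithms, Mao and Zhou \cite{MZ} obtained the $L_p$ rate $L^{-2+1/p}$ in terms of the depth $L$ for mixed smoothness two. Li and Zhang \cite{LZ} obtained $L^{-(m+1)}$ for mixed smoothness $m+1$. They asked whether this is nearly optimal and whether bit extraction can improve it. Yang and Fan \cite[Appendix A]{YF} have since reached $L^{-2(m+1)}$ by converting fully connected networks into CNNs.

These rates place no restriction on the size of the weights. A standard measure of that size is the product of the operator norms of the layers, which bounds the Lipschitz constant and controls covering numbers. Approximation under such a constraint is studied in \cite{JWY} for fully connected networks and in \cite{YFZ} for CNNs with several channels. With one channel, the usual filter factorization only gives a bound exponential in $L$, which Zhou and Shi \cite[Section 3]{ZS} identify as an obstacle to sharp complexity estimates. In this paper we find the optimal rate as a function of both the depth and the norm.

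For $\bm w=(w_0,\ldots,w_s)$ and $\bm y\in\mathbb R^n$, let $(\bm w*\bm y)_i=\sum_kw_{i-k}y_k$ for $1\le i\le n+s$. Let $\sigma(x)=\max(x,0)$ and $\Omega=[0,1]^d$.

\begin{definition}
Fix $s\ge2$. The set $\mathcal H^{s,d}_L(M)$ consists of the functions $f_L=\bm c\cdot h_L$ on $\Omega$, where
\[
h_0(\bm x)=\bm x,\qquad h_\ell=\sigma(\bm w_\ell*h_{\ell-1}+\bm b_\ell),\quad 1\le\ell\le L,
\]
with $\bm w_\ell\in\mathbb R^{s+1}$, $\bm b_\ell\in\mathbb R^{d+\ell s}$, $\bm c\in\mathbb R^{d+Ls}$ and
\begin{equation}\label{eq:norm}
\|\bm c\|_1\prod_{\ell=1}^L\|\bm w_\ell\|_1\le M.
\end{equation}
\end{definition}

Without \eqref{eq:norm} this is the class of \cite{LZ}. The factor $\|\bm w_\ell\|_1$ is the norm of convolution by $\bm w_\ell$ on $\ell_\infty(\mathbb Z)$. The biases can be included in the constraint as well, see Remark \ref{rem:bias}.

\begin{definition}[Korobov space]
For an integer $r\ge2$ and $1\le p\le\infty$, the space $K^r_p(\Omega)$ consists of the functions that vanish on $\partial\Omega$ and have finite norm $\max_{|\bm\alpha|_\infty\le r}\|\partial^{\bm\alpha}f\|_{L_p(\Omega)}$. Its unit ball is denoted by $\mathcal U$.
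\end{definition}

We write $r=m+1$ throughout. The full norm is needed, since for $r\ge3$ the highest mixed derivative annihilates $\prod_jx_j(1-x_j)$. Our main result concerns
\[
E(L,M):=\sup_{f\in\mathcal U}\ \inf_{f_L\in\mathcal H_L^{s,d}(M)}\|f-f_L\|_{L_p(\Omega)}.
\]
Put $\theta=0$ if $1<p<\infty$, and $\theta=d-1$ if $p\in\{1,\infty\}$.

\begin{theorem}\label{thm:main}
There are positive constants $A,L_0,c,C$, depending only on $s,d,r,p$, such that for $L\ge L_0$ and $L^A\le M\le2^L$,
\[
c\,\frac{(\log L)^{r(d-1)}}{(L\log M)^{3r/2}}\ \le\ E(L,M)\ \le\ C\,\Gamma\,\frac{(\log L)^{r(d-1)}}{(L\log M)^{3r/2}},
\]
where $\Gamma=(\log L)^\theta\max\{1,(\log L)^d/\log M\}^{2r}$.
\end{theorem}

The factor $\Gamma$ is always at most a power of $\log L$. It equals $1$ if $d=1$, or if $1<p<\infty$ and $\log M\ge(\log L)^d$. Up to logarithms, the optimal rate is therefore $L^{-3r/2}$ for $M=L^A$, and $L^{-3(1+a)r/2}$ for $\log M=L^a$ with $0<a\le1$. The exponent $2r$ of \cite{YF} is reached at $a=1/3$ and exceeded for all larger $a$.

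The same proof gives the metric entropy with no logarithmic gap. Let $\mathcal N(\varepsilon,L,M)$ be the least number of $L_\infty(\Omega)$ balls of radius $\varepsilon$ that cover $\{f_L-f_L(\bm0):f_L\in\mathcal H^{s,d}_L(M)\}$.

\begin{theorem}\label{thm:entropy}
There are positive constants $A,L_0,c,C$, depending only on $s,d$, such that for $L\ge L_0$ and $L^A\le M/\varepsilon\le2^L$,
\[
c\,\big(L\log(M/\varepsilon)\big)^{3/2}\le\log\mathcal N(\varepsilon,L,M)\le C\,\big(L\log(M/\varepsilon)\big)^{3/2}.
\]
\end{theorem}

The exponent $3/2$ has a simple origin. The absolute values of a normalized filter are the step probabilities of a random walk. Hence only about $\sqrt{L\log M}$ neurons per layer respond appreciably to the input, and each of their biases matters to about $\log M$ bits. The square root scaling is familiar from the effective receptive fields of Luo, Li, Urtasun and Zemel \cite{LLUZ}. The main work is to show that a fixed proportion of these $(L\log M)^{3/2}$ bits can be used without violating \eqref{eq:norm}.

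Section \ref{sec:pre} collects preliminaries. Section \ref{sec:tables} shows how a CNN of small norm reads a large table. Both theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:end} lists what remains open. Two auxiliary lemmas are proved in the appendix.

\section{Preliminaries and notation}\label{sec:pre}
We use the following conventions.
\begin{itemize}
\item Logarithms are to base $2$, and $\mathbb N=\{0,1,2,\ldots\}$.
\item $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.
\item Constants may depend on $s,d,r,p$, on quantities called fixed or bounded, and on the constants implicit in the hypotheses of a statement.
\end{itemize}

\subsection{Encoding Korobov Functions on Sparse Grids}
\begin{lemma}\label{lem:korobov}
If $\mathcal U$ is covered by $2^k$ balls of radius $\varepsilon$ in $L_p(\Omega)$, where $k\ge2$, then $\varepsilon\gtrsim k^{-r}(\log k)^{r(d-1)}$.
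\end{lemma}
\begin{proof}
This inequality holds for $L_1$ coverings of the class of periodic functions with $\|\partial^{\bm\alpha}f\|_\infty\le1$ for all $|\bm\alpha|_\infty\le r$. That result is due to Belinskii and to Kashin and Temlyakov \cite{KT}, see \cite[Section 1]{Te}. A smooth partition of unity on the torus writes each such $f$ as a sum of $2^d$ fixed translates of functions in $C\mathcal U$. So the given covering yields an $L_1$ covering of the periodic class by $2^{2^dk}$ balls of radius $O(\varepsilon)$.
\end{proof}

Let $\psi^0,\psi^1$ be an orthonormal Daubechies scaling function and wavelet, supported in $[0,N_0]$ with $N_0\in\mathbb N$. We take their order sufficiently large; in particular they belong to $C^{6(r+2)}$. For $l\in\mathbb N$ put $l'=\max(l-1,0)$. For $\bm l\in\mathbb N^d$ and $\bm i\in\mathbb Z^d$ let
\[
\psi_{\bm l,\bm i}(\bm x)=\prod_{j=1}^d\psi^{\min(l_j,1)}(2^{l_j'}x_j-i_j),\qquad
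\mathcal I_{\bm l}=\{\bm i:-N_0<i_j\le2^{l_j'}\text{ for all }j\}.
\]
If $\bm i\notin\mathcal I_{\bm l}$, then $\psi_{\bm l,\bm i}$ vanishes on $\Omega$. The next lemma is a standard quantization argument, proved in the appendix.

\begin{lemma}\label{lem:code}
For $n\ge2$ there are powers of two $\eta_0,\ldots,\eta_n\in[2^{-O(n)},1]$ with the following property. For each $f\in\mathcal U$ there is a function
\[
g=\sum_{|\bm l|_1\le n}\ \sum_{\bm i\in\mathcal I_{\bm l}}\eta_{|\bm l|_1}a_{\bm l,\bm i}\psi_{\bm l,\bm i},\qquad a_{\bm l,\bm i}\in\mathbb Z,\quad|\eta_{|\bm l|_1}a_{\bm l,\bm i}|\lesssim1,
\]
such that $\|f-g\|_{L_p(\Omega)}\lesssim2^{-rn}n^\theta$ and $\sum_{\bm l,\bm i}\log(2+|a_{\bm l,\bm i}|)\lesssim2^nn^{d-1}$.
\end{lemma}

\subsection{Representing Fully Connected Layers by CNNs}
It is convenient to center the filters and to work on $\mathbb Z$.

\begin{definition}
A \emph{block} of depth $J$ maps a finitely supported sequence $u_0$ to $u_J$ by
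\[
u_t(j)=\rho_{t,j}\Big(\sum_{k=-1}^1w_t(k)u_{t-1}(j-k)\Big),\qquad 1\le t\le J,\quad j\in\mathbb Z.
\]
Each node $(t,j)$ is \emph{closed}, \emph{open} or \emph{rectifying}. This means that $\rho_{t,j}(y)$ equals $0$, $y+\beta_{t,j}$ or $\sigma(y+\beta_{t,j})$, respectively. Unspecified biases $\beta_{t,j}$ are zero. The \emph{cost} of the block is $\prod_t\|w_t\|_1$. It has \emph{radius} $W$ if its inputs and all nodes that are not closed lie in $|j|\le W$.

A vector in $\mathbb R^R$ is stored at the sites $0,\ldots,R-1$, with zeros elsewhere. A block \emph{computes} $F$ if it takes $\bm y$ to $F(\bm y)$ in this format and all other nodes of its last layer are closed.
\end{definition}

Three rules follow from the definition.
\begin{itemize}
\item Under composition, depths add and costs multiply.
\item Translates of blocks with the same filters can be run side by side, provided that a column of closed nodes separates them. The depth and cost are those of one block.
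\item If a block computes $F$ and all its biases are multiplied by $\lambda>0$, it takes $\lambda\bm y$ to $\lambda F(\bm y)$.
\end{itemize}
The next two lemmas use the large biases and the filter factorization of \cite{Zh,MZ}. We only factorize filters of bounded length.

\begin{lemma}\label{lem:realize}
If a block of depth $J$ and cost at most $\kappa>0$ computes $F:\Omega\to\mathbb R$, then $F\in\mathcal H_L^{s,d}(2\kappa)$ for all $L>J$.
\end{lemma}
\begin{proof}
Take $\bm w_t=(w_t(-1),w_t(0),w_t(1),0,\ldots,0)$. Index the $i$-th neuron of layer $t$ by the site $j=i-t-1$, and extend $h_t$ by zero. We choose the biases inductively so that each $h_t(j)-u_t(j)$ is constant on $\Omega$.

A site without a neuron lies outside $[-t,d-1+t]$, so $u_t(j)$ is constant there. At any other site the two convolutions are bounded on $\Omega$ and differ by a constant. Use a very negative bias for a closed node, a very positive bias for an open node, and the matching bias for a rectifying node.

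Finally append $L-J$ layers with filter $(1,0,\ldots,0)$. One output neuron then equals $F$ plus a constant. The last output neuron receives no input, so its bias can make it an arbitrarily large constant. An output weight of modulus at most $1$ on it removes the unwanted constant.
\end{proof}

\begin{lemma}\label{lem:dense}
Fix $R$. Let $H\in\mathbb R^{R\times R}$, and let each $\rho_i$ be of one of the three types above. Then $\bm y\mapsto(\rho_i((H\bm y)_i))_i$ is computed by a block of depth and radius $2R^2$ and cost $O(\max_{i,j}|H_{ij}|)$. Its filters depend only on $H$.
\end{lemma}
\begin{proof}
Let $I=\{0,1,\ldots,R-1\}$ and $I'=RI$. The differences $i'-i$, for $i\in I$ and $i'\in I'$, are distinct and lie in $[-R^2,R^2]$. So every linear map from $\mathbb R^I$ to $\mathbb R^{I'}$, or back, is the restriction of a convolution whose nonzero taps are the matrix entries.

A real polynomial $q$ of degree at most $2R^2$ is a product of $R^2$ real polynomials $q_t$ of degree at most two. The Mahler measure $\mathrm m$ is multiplicative, and the coefficient norms satisfy $\|q_t\|_1\le4\mathrm m(q_t)$ and $\mathrm m(q)\le\|q\|_1$. Hence $\prod_t\|q_t\|_1\le4^{R^2}\|q\|_1$.

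In this way apply $H$ from $I$ to $I'$ through open nodes, closing the sites outside $I'$ in the last layer. Then apply the identity from $I'$ to $I$, ending with the $\rho_i$ on $I$ and closed nodes elsewhere.
\end{proof}

\subsection{Estimates for Random Walks}
An \emph{averaging layer} has the filter $(\frac14,\frac12,\frac14)$, and hence cost $1$. Let $S_t$ be the random walk with $S_0=0$ and these step probabilities, and put
\begin{gather*}
P_t(j)=\mathbb P(S_t=j)=4^{-t}\binom{2t}{t+j},\\
\mu_j(t)=\mathbb P(S_t=0,\ |S_{t'}|<j\text{ for }t'<t),\qquad
\pi_j(t)=\mathbb P(S_t=j,\ |S_{t'}|<j\text{ for }t'<t).
\end{gather*}
Consider averaging layers whose nodes are all open or closed. The coefficient of an input in a later node is the total probability of the paths between them that avoid the closed nodes. The following elementary bounds are proved in the appendix.

\begin{lemma}\label{lem:walk}
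For $1\le j\le t$, and also for $j=0$ in the first inequality,
\[
P_t(j)\ge\frac{e^{-2j^2/t}}{2t+1},\qquad\mu_j(t)\ge\frac{e^{-t/j^2}}j,\qquad\pi_j(t)\ge\frac{e^{-t/j^2-2j^2/t}}{3t^3}.
\]
\end{lemma}

\section{Reading Tables by CNNs}\label{sec:tables}
In this section $D,T,\Lambda$ are positive integers with
\begin{equation}\label{eq:DT}
2\le D\le T,\qquad\max(16,\Lambda)\le T,\qquad\log T+\frac T{D^2}+\frac{D^2}T\lesssim\Lambda.
\end{equation}
A block is \emph{cheap} if it has depth $O(T)$, radius $O(D)$ and cost at most $2^{O(\Lambda)}$. A composition of boundedly many cheap blocks is cheap. We shall show that a cheap block can store and retrieve $DT\Lambda$ bits.

The first task is to move adjacent numbers far apart. We cannot afford a constant factor for each unit of distance. Instead we let the numbers mix and invert the mixing in advance.

\begin{lemma}\label{lem:transport}
Fix $R$. There is a cheap block that moves any $R$ real numbers from the sites $0,\ldots,R-1$ to the sites $j_k=4kD$, $0\le k<R$, and a cheap block that moves them back. All other nodes of their last layers are closed.
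\end{lemma}
\begin{proof}
Let $\lambda=\min(\Lambda,D)$ and $\tau=\lceil8RD^2/\lambda\rceil\le9RD^2/\lambda$. By \eqref{eq:DT},
\[
\tau\lesssim T,\qquad\log\tau\lesssim\lambda,\qquad j_k\le\tau/2,\qquad j_k^2/\tau\le2R\lambda.
\]
Consider the matrix $\mathsf P=(P_\tau(j_k-i))_{0\le k,i<R}$. The binomial formula for $P_\tau$ gives
\[
P_\tau(j_k-i)=\frac{P_\tau(j_k)}{\Pi_0(j_k)}\,\Pi_i(j_k),\qquad
\Pi_i(y)=\prod_{e=0}^{i-1}(\tau+y-e)\prod_{e=i+1}^{R-1}(\tau-y+e).
\]
The polynomials $\Pi_i$ have degree $R-1$. They are linearly independent, since $\Pi_i(e-\tau)$ is zero for $0\le e<i$ and nonzero for $e=i$. Thus $(\Pi_i(j_k))$ is a nonsingular integer matrix with entries $O(\tau^R)$, and its determinant has modulus at least $1$. Cramer's rule and Lemma \ref{lem:walk} give $\|\mathsf P^{-1}\|\le e^{C_1\lambda}$ in the $\ell_\infty$ operator norm.

Run $\tau$ averaging layers in which the nodes with $|j|\le C_2D+R$ are open and the others closed, where $C_2\ge4R$. In the last layer keep only the sites $j_k$ open. Let $\widetilde{\mathsf P}$ be the resulting matrix. By Hoeffding's inequality, each entry of $\mathsf P-\widetilde{\mathsf P}$ has modulus at most
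\[
\mathbb P\Big(\max_{t\le\tau}|S_t|>C_2D\Big)\le2\tau\exp\Big(-\frac{C_2^2\lambda}{18R}\Big).
\]
For a large constant $C_2$ this is at most $e^{-C_1\lambda}/(2R)$, and then $\|\widetilde{\mathsf P}^{-1}\|\le2e^{C_1\lambda}$. The first block applies $\widetilde{\mathsf P}^{-1}$ by Lemma \ref{lem:dense} and then these layers.

By symmetry of the walk, averaging in the opposite direction has the matrix $\widetilde{\mathsf P}^\top$. The second block averages first and then applies the inverse of this matrix.
\end{proof}

The next lemma is the key step. It obtains a freely movable knot from every node of a rectangle, although the nodes obstruct one another.

\begin{lemma}\label{lem:knots}
Let $N=DT$. There are numbers $\alpha_0,\ldots,\alpha_N\in[2^{-O(\Lambda)},1]$, depending only on $D$ and $T$, such that for all $\xi_1<\cdots<\xi_N$ the function
\[
F_{\bm\xi}(z)=\alpha_0z+\sum_{k=1}^N\alpha_k\sigma(z-\xi_k),\qquad z\in\mathbb R,
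\]
is computed by a block of $5T$ averaging layers and radius $2D-1$. The same is true of $z\mapsto\alpha_0z$.
\end{lemma}
\begin{proof}
Close the nodes with $|j|\ge2D$, and all nodes of the last layer except $(5T,0)$. Make the $N$ nodes with
\[
2T<t\le3T,\qquad D\le j<2D
\]
rectifying, and list them as $\nu_1,\ldots,\nu_N$ in order of nondecreasing $j$. All remaining nodes are open.

Working upwards through the layers, choose the bias at $\nu_k$ so that the argument of $\sigma$ there vanishes for the input $z=\xi_k$. The filters are nonnegative, so this argument is a nondecreasing function of $z$. Hence $\nu_k$ acts as a closed node for $z\le\xi_k$ and as an open node for $z\ge\xi_k$.

Put $\xi_0=-\infty$ and $\xi_{N+1}=\infty$. The output is continuous, and it is affine on each interval $(\xi_k,\xi_{k+1})$. Its slope $\omega_k$ there is the probability of the paths from $(0,0)$ to $(5T,0)$ that stay in $(-2D,2D)$ and avoid $\nu_{k+1},\ldots,\nu_N$. This does not depend on $\bm\xi$. Set $\alpha_0=\omega_0$ and $\alpha_k=\omega_k-\omega_{k-1}$. A suitable bias at $(5T,0)$ makes the output equal to $F_{\bm\xi}$. Closing all the $\nu_k$ and using zero biases gives $\alpha_0z$.

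It remains to bound the $\alpha_k$ from below. Clearly $\alpha_0\ge\mu_D(5T)$. For $\nu_k=(t,j)$, consider the paths from $(0,0)$ to $(5T,0)$ that visit $\nu_k$ and lie in $(-j,j)$ at all other times. Every other rectifying node they meet precedes $\nu_k$ in the list. They are therefore counted in $\omega_k$ but not in $\omega_{k-1}$. Reversing time on the second part of the path gives
\[
\alpha_k\ge\pi_j(t)\,\pi_j(5T-t).
\]
Both times lie in $[2T,3T]$, and $D\le j<2D\le2T$. Lemma \ref{lem:walk} and \eqref{eq:DT} finish the proof.
\end{proof}

\begin{lemma}\label{lem:lookup}
Fix $R$. Let $N\lesssim DT$ and $\Theta:\{1,\ldots,N\}\to\mathbb R$ with $|\Theta|\le2^{O(\Lambda)}$. There is a cheap block that computes $\bm y\mapsto(\bm y,\Theta(y_1))$ for all $\bm y\in\mathbb R^R$ with $y_1\in\{1,\ldots,N\}$. Its filters depend on $\Theta$ only through the bounds on $N$ and $|\Theta|$.
\end{lemma}
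\begin{proof}
Replacing $T$ by a bounded multiple and padding the table, we may assume $N=DT$. Put $\Theta(0)=0$ and
\[
\xi_k=k-\frac12,\qquad\xi_k'=\xi_k-\eta\,\frac{\Theta(k)-\Theta(k-1)}{\alpha_k}.
\]
For a suitable $\eta\ge2^{-O(\Lambda)}$, depending only on the bounds, we have $\xi'_k\in(k-1,k)$ for all $k$. For $z\in\{1,\ldots,N\}$ it follows that
\[
F_{\bm\xi'}(z)-F_{\bm\xi}(z)=\sum_{k\le z}\alpha_k(\xi_k-\xi_k')=\eta\,\Theta(z).
\]
Append two copies of $y_1$ to $\bm y$ by Lemma \ref{lem:dense}, and separate the $R+2$ numbers by Lemma \ref{lem:transport}. Run $R+2$ blocks from Lemma \ref{lem:knots} side by side to obtain $(\alpha_0\bm y,F_{\bm\xi}(y_1),F_{\bm\xi'}(y_1))$, and move these numbers back. A linear map with entries $0$, $1/\alpha_0$ and $\pm1/\eta$ gives the result.
\end{proof}

We now combine tables with integer arithmetic.

\begin{definition}
A \emph{program} takes an integer input and executes a bounded number of instructions. Each instruction produces an integer constant or one of
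\[
y\pm y',\qquad\sigma(y),\qquad yy',\qquad\lfloor2^{-y'}y\rfloor,\qquad\Theta(y),
\]
where $y,y'$ are earlier integers and $\Theta$ is a table of $O(DT)$ integers. The last result is the output. On the inputs under consideration, all integers, including the table entries, must have $O(\Lambda)$ bits. Shifts must satisfy $0\le y'\lesssim\Lambda$, and table arguments must be in range. Programs have the \emph{same shape} if they obey the same bounds and differ only in their constants and table entries.
\end{definition}

\begin{lemma}\label{lem:program}
Every program is computed by a cheap block. Programs of the same shape are computed by blocks with the same filters.
\end{lemma}
\begin{proof}
Constants enter as biases. Sums, differences, $\sigma$ and tables are covered by Lemmas \ref{lem:dense} and \ref{lem:lookup}, which also carry the earlier results along.

Let $\Phi(z)=\operatorname{dist}(z,2\mathbb Z)$ and let $U\lesssim\Lambda$ be a positive integer. On $[0,1]$, the function $\Phi(2^ix)$ is the $i$-fold iterate of $2\sigma(x)-4\sigma(x-\frac12)$. Moreover, $\Psi_U(x)=x-\sum_{i=1}^U4^{-i}\Phi(2^ix)$ equals $x^2$ at the multiples of $2^{-U}$ \cite{Ya17}. Thus $\Phi(z)$ for real $|z|\le2^U$, and $z^2=4^U\Psi_U(2^{-U}|z|)$ for integer $|z|\le2^U$, are computed by $O(U)$ fully connected layers of bounded width. The weights are bounded, except in boundedly many layers where they are at most $2^{O(\Lambda)}$. By Lemma \ref{lem:dense} these maps are computed by cheap blocks. Products follow from $4yy'=(y+y')^2-(y-y')^2$.

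Next let $0<\delta<1$, and suppose that the fractional part of $z$ is at most $1-\delta$. Then
\begin{equation}\label{eq:floor}
\lfloor z\rfloor=z-|\Phi(z)-e(z)|,\qquad e(z)=\frac12-\frac{\Phi(z+\delta)-\Phi(z)}{2\delta},
\end{equation}
because $e(z)\in\{0,1\}$ is the parity of $\lfloor z\rfloor$ (cf.~\cite{SS}). The right side is computed by a cheap block when $|z|,1/\delta\le2^{O(\Lambda)}$. For a shift with $0\le y'\le U$, look up $2^{U-y'}$ in a table, multiply it by $y$, scale by $2^{-U}$, and apply \eqref{eq:floor} with $\delta=2^{-U}$. No filter depends on a constant or a table entry.
\end{proof}

Packing many digits into one parameter is the bit extraction idea of \cite{BMM,Ya18}. Our entries have unequal lengths, so we add a directory of the kind used in succinct data structures \cite{Ja}.

\begin{theorem}\label{thm:array}
Let $a_0,\ldots,a_{N-1}$ be integers with
\[
\max_i\log(2+|a_i|)\lesssim\log T,\qquad\sum_i\log(2+|a_i|)\lesssim DT\Lambda,
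\]
and put $a_i=0$ for all other integers $i$ of $O(\Lambda)$ bits. Then $i\mapsto a_i$ is computed by a program whose shape depends neither on $N$ nor on the $a_i$. In particular, it is computed by a cheap block.
\end{theorem}
\begin{proof}
The indicator of $y\ge1$ is $\sigma(y)-\sigma(y-1)$. Multiplying both the input and the output by the indicator of $0\le i<N$ takes care of the other indices. Treating positive and negative parts separately, we may assume $a_i\ge0$.

A program can read a field of $O(\Lambda)$ bits, of variable position and length, from a fixed string of $O(DT\Lambda)$ bits. To see this, cut the string into words whose length is a power of two, of order $\Lambda$, and at least the length of any field. Let the $k$-th table entry consist of the words $k$ and $k+1$. The field is obtained from one entry by a shift and a reduction modulo a power of two, which is taken from a second table.

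Let $b$ be the power of two in $(\frac18\log T,\frac14\log T]$. Divide the array into groups of $b$ entries, padding the last with zeros. In one group, let $\ell_i=\lceil\log(2+a_i)\rceil$, let $u$ be the mean of the $\ell_i$ rounded up, and let $e_i=\lceil\ell_i/u\rceil$. Then
\[
\sum e_i\le2b,\qquad\sum ue_i\le4\sum\ell_i.
\]
Write $a_i$ in a field of $ue_i\lesssim\log T$ bits. All the fields together form a string of $O(DT\Lambda)$ bits.

There are at most $\binom{2b}b\le\sqrt T$ possible patterns $(e_i)$. So the partial sums of all patterns fit in a table with $O(T)$ entries. Give each group a header of fixed length that records its starting position, its value of $u$ and the number of its pattern. Since $DT\Lambda\le T^3$, a header needs $O(\log T)=O(b)$ bits. The headers form a second string, of $O(N+b)=O(DT\Lambda)$ bits.

On input $i$, the program reads header number $\lfloor i/b\rfloor$ and looks up two consecutive partial sums of its pattern. These give the position and length of the field of $a_i$, which it then reads.
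\end{proof}

\section{Analysis of Optimal Error Bounds of CNNs}\label{sec:proof}
We begin with the covering estimate behind the lower bound in Theorem \ref{thm:main}.

\begin{lemma}\label{lem:cover}
For $L\ge2$ and $0<\varepsilon\le M$ we have $\log\mathcal N(\varepsilon,L,M)\lesssim(L\log(LM/\varepsilon))^{3/2}$.
\end{lemma}
\begin{proof}
If a filter vanishes, then $f_L$ is constant. Otherwise, by positive homogeneity of $\sigma$, we may assume that $\|\bm w_\ell\|_1=1$ for all $\ell$ and $\|\bm c\|_1\le M$. Let $g_\ell=h_\ell-h_\ell(\bm0)$ and $\bm\beta_\ell=\bm w_\ell*h_{\ell-1}(\bm0)+\bm b_\ell$. Then $f_L-f_L(\bm0)=\bm c\cdot g_L$ and
\begin{equation}\label{eq:rec}
g_{\ell,i}=\varphi\big((\bm w_\ell*g_{\ell-1})_i,\beta_{\ell,i}\big),\qquad\varphi(y,\beta)=\sigma(y+\beta)-\sigma(\beta).
\end{equation}
The function $\varphi$ is $1$-Lipschitz in each variable, and $|\varphi(y,\beta)|\le|y|$. Let $X_1,\ldots,X_L$ be independent with $\mathbb P(X_\ell=k)=|w_{\ell,k}|$. Induction on $\ell$ gives
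\begin{equation}\label{eq:dom}
|g_{\ell,i}(\bm x)|\le\mathbb P(1\le i-X_1-\cdots-X_\ell\le d),\qquad\bm x\in\Omega.
\end{equation}
In particular the first argument of $\varphi$ in \eqref{eq:rec} lies in $[-1,1]$. We may therefore truncate each $\beta_{\ell,i}$ to $[-1,1]$ without changing $g_\ell$.

Let $0<\delta\le\frac12$. By Hoeffding's inequality, $X_1+\cdots+X_\ell$ deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/(s^2L)}$. So there is an interval $I_\ell\subset\{1,\ldots,d+\ell s\}$ such that
\begin{equation}\label{eq:window}
|I_\ell|\lesssim\sqrt{L\log(1/\delta)},\qquad|g_{\ell,i}|\le\delta\ \text{ on }\Omega\text{ for }i\notin I_\ell.
\end{equation}
Round the filter entries and the $\beta_{\ell,i}$ toward zero to multiples of $\delta$. Define $\tilde g_\ell$ by \eqref{eq:rec} with the rounded parameters for $i\in I_\ell$, and set $\tilde g_{\ell,i}=0$ otherwise. The rounded filters have norm at most $1$, so $\|\tilde g_\ell\|_\infty\le1$ and
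\[
\|g_\ell-\tilde g_\ell\|_\infty\le\|g_{\ell-1}-\tilde g_{\ell-1}\|_\infty+(s+2)\delta.
\]
Round $\bm c$ toward zero to multiples of $M\delta$, obtaining $\tilde{\bm c}$. Then
\[
|\bm c\cdot g_L-\tilde{\bm c}\cdot\tilde g_L|\le(2s+d+2)LM\delta,
\]
and we choose $\delta$ so that the right side equals $\varepsilon$. The function $\tilde{\bm c}\cdot\tilde g_L$ is determined by $L$ intervals and by $O(L\sqrt{L\log(1/\delta)})$ numbers. There are at most $(d+Ls)^{2L}$ choices for the intervals and $3/\delta$ choices for each number.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bound.} Write $E=E(L,M)\le1$ and let $\varepsilon=L^{-4r}$. For $f\in\mathcal U$ choose $f_L$ with $\|f-f_L\|_{L_p(\Omega)}\le E+\varepsilon$. By \eqref{eq:dom} we have $|f_L-f_L(\bm0)|\le M$, and hence $|f_L(\bm0)|\le M+3$. Round $f_L(\bm0)$ to a multiple of $\varepsilon$ and apply Lemma \ref{lem:cover}. If $A\ge1$, this covers $\mathcal U$ by $2^k$ balls of radius $E+3\varepsilon$, where $k\asymp(L\log M)^{3/2}$. Lemma \ref{lem:korobov} gives
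\[
E+3\varepsilon\gtrsim k^{-r}(\log L)^{r(d-1)}.
\]
Since $k\lesssim L^3$, the term $3\varepsilon$ can be absorbed for large $L$.

\medskip
\emph{Upper bound.} Let $L$ be large, and let $\Lambda$ be an integer with $\log L\le\Lambda\le L$. Put $Q=\lceil\log L\rceil^d$. For each $f\in\mathcal U$ we construct a block of depth at most $C_*L$ and cost at most $2^{C_*\Lambda}$ whose output $F$ satisfies
\begin{equation}\label{eq:goal}
\|f-F\|_{L_p(\Omega)}\lesssim(L\Lambda)^{-3r/2}\max(1,Q/\Lambda)^{2r}(\log L)^{r(d-1)+\theta}.
\end{equation}
The theorem then follows from Lemma \ref{lem:realize}, with $A=2(C_*+1)$, after the substitution
\begin{equation}\label{eq:subst}
(L,\Lambda)\longleftarrow\Big(\Big\lfloor\frac L{C_*+1}\Big\rfloor,\Big\lfloor\frac{\log M}{C_*+1}\Big\rfloor\Big).
\end{equation}

\emph{Step 1: dividing the coefficients.} Set
\[
D=\lceil\sqrt{L\Lambda}/Q\rceil,\qquad T=\min(L,D^2\Lambda),\qquad B=QDT\Lambda.
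\]
For large $L$ we have $\sqrt{L\Lambda}\le QD\le2\sqrt{L\Lambda}$ and $T\ge L\min(1,\Lambda/Q)^2\ge\sqrt L$. Also $T/D^2\le\Lambda$ and $D^2/T\le4\Lambda$. So \eqref{eq:DT} holds, and
\[
L\le(L\Lambda)^{3/2}\min(1,\Lambda/Q)^2\le B\le2L^3.
\]
Let $n$ be the largest integer with $2^nn^{d-1}\le B$, and take $g$ from Lemma \ref{lem:code}. Then $n\asymp\log L\asymp\log T$, and $2^{-rn}n^\theta$ is at most a constant times the right side of \eqref{eq:goal}. It suffices to achieve $\|g-F\|_{L_\infty(\Omega)}\lesssim2^{-rn}$.

There are $O(Q)$ levels $\bm l$. Order each $\mathcal I_{\bm l}$ lexicographically and cut it into segments, ending a segment as soon as its sum of $\log(2+|a_{\bm l,\bm i}|)$ reaches $DT\Lambda$. The sum over all levels is $O(B)$. We obtain $Q'\lesssim Q$ segments, each satisfying the hypotheses of Theorem \ref{thm:array}. Write $g=\sum_{q=1}^{Q'}g_q$ accordingly.

\emph{Step 2: evaluating one segment.} Let $b=(r+2)n$. Encode a grid point $\bm y\in2^{-b}\mathbb Z^d\cap\Omega$ by the integer $Z(\bm y)=\sum_j2^{(b+1)(j-1)}2^by_j$. We claim that for any numbers $\lambda_q\in[2^{-30\Lambda},1]$ there are cheap blocks with common filters whose outputs $G_q$ satisfy
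\begin{equation}\label{eq:segment}
|\lambda_q^2G_q(Z(\bm y))-g_q(\bm y)|\lesssim2^{-b}
\end{equation}
at all grid points. The bounds on their depth, radius and cost do not depend on the $\lambda_q$.

We describe a program for $G_q$. Let $\bm l$ be the level of the segment. First recover $\bm y$ from $Z(\bm y)$ by shifts. Only the $N_0^d$ indices with $i_j=\lfloor2^{l_j'}y_j\rfloor-e_j$, $0\le e_j<N_0$, contribute to $g_q(\bm y)$, and they all lie in $\mathcal I_{\bm l}$. The position of $\bm i$ relative to the start of the segment is an affine function of $\bm i$ with integer coefficients. Theorem \ref{thm:array} returns $a_{\bm l,\bm i}$ if $\bm i$ lies in the segment, and zero otherwise.

To evaluate $\psi^0$ or $\psi^1$, use Taylor polynomials of degree $6(r+2)-1$ on a dyadic mesh of size $\asymp L^{-1/2}$. Round their coefficients to multiples of $2^{-b}$ and keep them in tables with $O(\sqrt L)=O(T)$ entries. The error is $O(L^{-3(r+2)}+2^{-b})=O(2^{-b})$, since $2^n\le2L^3$. Form the $N_0^d$ products and add them. Multiply the sum by $\eta_{|\bm l|_1}$, and by $\lambda_q^{-2}$ rounded to a multiple of $2^{-b}$. This gives \eqref{eq:segment}.

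The number of operations is bounded. Each intermediate quantity is an integer of $O(\Lambda)$ bits divided by a power of two, which is at most $2^{O(\Lambda)}$ and can be chosen independently of $q$. The index $q$ affects only constants and table entries. Lemma \ref{lem:program} and a final scaling prove the claim.

\emph{Step 3: adding the segments.} We run the blocks side by side, so that their cost is paid only once. Let the integer $W\lesssim D$ be a common radius for them. Choose a constant integer $\gamma$ so large that, with $\Delta=\gamma\lceil\sqrt{L\Lambda}\rceil$, the sites
\[
j_q=\Delta+q(2W+2),\qquad1\le q\le Q',
\]
lie in $[\Delta,2\Delta]$. Put $\tau=2\gamma^2L\ge2\Delta$. Run $\tau$ averaging layers in which the nodes with $|j|\le2\Delta$ are open and the others closed, keeping only the sites $j_q$ open in the last layer. An input $z$ at site $0$ arrives at $j_q$ as $\lambda_qz$. By Lemma \ref{lem:walk}, for large $L$,
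\[
1\ge\lambda_q\ge\pi_{j_q}(\tau)\ge\frac{e^{-2-16\Lambda}}{3\tau^3}\ge2^{-30\Lambda}.
\]
At $j_q$ place the $q$-th block of Step 2 for these $\lambda_q$, with its biases multiplied by $\lambda_q$. It returns $\lambda_qG_q(z)$. Now run $\tau$ more averaging layers in $|j|\le2\Delta$, keeping only site $0$ open in the last. By symmetry of the walk, the output is $G(z)=\sum_q\lambda_q^2G_q(z)$.

The whole block has depth $O(L)$, radius $O(\sqrt{L\Lambda})$ and cost at most $2^{O(\Lambda)}$. By \eqref{eq:segment},
\begin{equation}\label{eq:grid}
|G(Z(\bm y))-g(\bm y)|\lesssim Q2^{-b}\lesssim2^{-rn}.
\end{equation}

\emph{Step 4: passing from the grid to the cube.} We take a median of shifted approximations, following \cite{LSYZ,Si}. Given $\bm x\in\Omega$, apply the right side of \eqref{eq:floor}, with $\delta=1/(2d+2)$, to the numbers
\[
2^bx_j+\frac\nu{2d+1},\qquad1\le j\le d,\quad0\le\nu\le2d.
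\]
For each $j$ the result is the true floor for all but at most one $\nu$. For each $\nu$, combine the $d$ results into a number $z_\nu$ with the weights $2^{(b+1)(j-1)}$. Then at least $d+1$ of the $z_\nu$ have the form $Z(\bm y)$ with $|\bm y-\bm x|_\infty\le2^{-b}$. The Lipschitz constant of $g$ is $O(2^nn^d)$. So \eqref{eq:grid} gives $|G(z_\nu)-g(\bm x)|\lesssim2^{-rn}$ for these $\nu$. The same bound therefore holds for the median $F(\bm x)$ of $G(z_0),\ldots,G(z_{2d})$.

To compute $F$, separate the $z_\nu$ by Lemma \ref{lem:transport}, with $(D,T)$ replaced by a large constant multiple of $(\lceil\sqrt{L\Lambda}\rceil,L)$. This pair also satisfies \eqref{eq:DT}. Run $2d+1$ copies of the block for $G$ side by side and move the results back. The median is a fixed composition of maxima and minima, so Lemma \ref{lem:dense} applies to it. The total depth is $O(L)$ and the total cost is at most $2^{O(\Lambda)}$. This proves \eqref{eq:goal}.
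\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
The upper bound follows from Lemma \ref{lem:cover} when $A\ge1$. For the lower bound we may scale so that $\varepsilon=1$. Given an integer $\Lambda$ with $\log L\le\Lambda\le L$, take $D=\lceil\sqrt{L\Lambda}\rceil$, $T=L$ and $B=DT\Lambda$. Then \eqref{eq:DT} holds and $(L\Lambda)^{3/2}\le B\le2^{3\Lambda}$.

Let $(a_i)\in\{0,3\}^B$ with $a_0=0$. Compose $\bm x\mapsto Bx_1$ with the block of Theorem \ref{thm:array}. This gives a block of depth at most $C_*L$ and cost at most $2^{C_*\Lambda}$ that takes the value $a_i$ at $(i/B,0,\ldots,0)$. The resulting $2^{B-1}$ functions vanish at $\bm0$, and no ball of radius $1$ contains two of them. Lemma \ref{lem:realize} and the substitution \eqref{eq:subst} finish the proof.
\end{proof}

\begin{remark}\label{rem:bias}
Theorem \ref{thm:main} remains true, with other constants, under the stronger constraint
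\[
\|\bm c\|_1\prod_\ell\max(1,\|\bm w_\ell\|_1+\|\bm b_\ell\|_\infty)\le M,
\]
which is the analogue of the one in \cite{YFZ}. Indeed, normalize an approximant and truncate its $\bm\beta_\ell$ as in Lemma \ref{lem:cover}. The vectors $g_\ell+\sigma(\bm\beta_\ell)$ are the layers of a CNN with the same filters and with biases $\bm\beta_\ell-\bm w_\ell*\sigma(\bm\beta_{\ell-1})$, where $\bm\beta_0=\bm0$. These biases are bounded by $2$. Divide them and the first filter by $L$, and multiply $\bm c$ by $L$. One more layer restores the additive constant, which is $O(M)$. The displayed product is then $O(LM)$.
\end{remark}

\begin{remark}
In the construction of \cite{LZ} only $\bm c$ depends on $f$. Such constructions obey a stronger lower bound. Let $M\ge1$ and apply \eqref{eq:window} with $\delta=(LM)^{-r-1}$. For fixed hidden layers, all outputs satisfying \eqref{eq:norm} lie within $M\delta$ of one linear space of dimension $k\asymp\sqrt{L\log(LM)}$. The Kolmogorov $k$-width of $\mathcal U$ is at least $ck^{-r}$, since $\mathcal U$ contains an $L_p$ ball of that radius in the span of $k+1$ bumps on disjoint slabs. For large $L$ the worst-case error is therefore at least $c(L\log(LM))^{-r/2}$. So with fixed hidden layers, the rate of \cite{LZ} requires $\log M\ge L/(\log L)^{O(1)}$.
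\end{remark}

\section{Concluding Remarks}\label{sec:end}
Under the constraint \eqref{eq:norm}, a one-channel CNN has $(L\log M)^{3/2}$ usable bits, for all $M$ from $L^A$ to $2^L$. This determines the polynomial order of approximation of Korobov functions for every $p$ and $d$, and the exact order whenever $\Gamma=1$.

We have not determined the power of $\log L$ when $d\ge2$ and either $p\in\{1,\infty\}$ or $\log M<(\log L)^d$. In the second case our construction loses because the many sparse grid levels are placed in narrow strips, where the walk is killed quickly. We have not optimized $A$, and the optimal rate for $M<L^A$ remains open. Our constants depend on $d$, so the results do not address tractability in high dimension.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:code}}
Extend $f$ by higher order reflection in each variable and multiply by a cutoff. This gives a compactly supported function on $\mathbb R^d$ with $\|\partial^{\bm\alpha}f\|_p\lesssim1$ for $|\bm\alpha|_\infty\le r$. It is bounded, so it has an $L_2$ expansion $\sum v_{\bm l,\bm i}\psi_{\bm l,\bm i}$.

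Let $\chi_{\bm l,\bm i}$ be the indicator of $\prod_j2^{-l_j'}[i_j,i_j+1)$, and let $V_{\bm l}=\sum_{\bm i\in\mathcal I_{\bm l}}|v_{\bm l,\bm i}|\chi_{\bm l,\bm i}$. All the $V_{\bm l}$ are supported in one fixed cube. The wavelet $\psi^1$ is the $r$-th derivative of a compactly supported function. Integrate by parts $r$ times in each variable with $l_j\ge1$. H\"older's inequality and the bounded overlap of the supports then give, for all $p$,
\begin{equation}\tag{A.1}\label{eq:level}
|v_{\bm l,\bm i}|\lesssim1,\qquad\Big\|\sum_{\bm i\in\mathcal I_{\bm l}}v_{\bm l,\bm i}\psi_{\bm l,\bm i}\Big\|_p\lesssim\|V_{\bm l}\|_p\lesssim2^{-r|\bm l|_1}.
\end{equation}
For $1<p<\infty$ we also use the wavelet characterization of mixed Sobolev spaces \cite[Theorem 2.12]{Vy}. For $\varrho\in\{0,r\}$ and $u=\sum u_{\bm l,\bm i}\psi_{\bm l,\bm i}$, it states that
\begin{equation}\tag{A.2}\label{eq:LP}
\max_{|\bm\alpha|_\infty\le\varrho}\|\partial^{\bm\alpha}u\|_p\asymp\Big\|\Big(\sum_{\bm l,\bm i}4^{\varrho|\bm l|_1}|u_{\bm l,\bm i}|^2\chi_{\bm l,\bm i}\Big)^{1/2}\Big\|_p.
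\end{equation}
Discarding the levels with $|\bm l|_1>n$ causes an error $O(2^{-rn}n^\theta)$ on $\Omega$. This follows from \eqref{eq:LP} if $1<p<\infty$, and by summing \eqref{eq:level} otherwise.

Put $\zeta=n^{-(d-1)/2}$ if $1<p<\infty$, and $\zeta=1$ otherwise. Let $\eta_k$ be the largest power of two not exceeding $\zeta2^{k-(r+1)n}$. For $|\bm l|_1=k\le n$, let $a_{\bm l,\bm i}$ be $v_{\bm l,\bm i}/\eta_k$ rounded toward zero. There are $O(n^{d-1})$ levels with $|\bm l|_1=k$. Their joint rounding error is $O(\eta_kn^{(d-1)/2})$ by \eqref{eq:LP} if $1<p<\infty$, and $O(\eta_kn^{d-1})$ in all cases. Summing over $k\le n$ gives $O(2^{-rn}n^\theta)$.

It remains to count bits. We have
\[
\sum_{|\bm l|_1=k}\|V_{\bm l}\|_1\lesssim\zeta n^{d-1}2^{-rk}.
\]
For $1<p<\infty$ this follows from the Cauchy--Schwarz inequality in $\bm l$ and \eqref{eq:LP}, and otherwise from \eqref{eq:level}. The levels with $|\bm l|_1=k$ have at most $N_k$ coefficients, where $N_k\asymp2^kn^{d-1}$, and the last display shows that their moduli $|a_{\bm l,\bm i}|$ sum to $O(N_k2^{(r+1)(n-k)})$. By concavity of the logarithm, they contribute $O(N_k(n-k+1))$ to $\sum\log(2+|a_{\bm l,\bm i}|)$. Summing over $k\le n$ gives $O(2^nn^{d-1})$.\qed

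\subsection*{Proof of Lemma \ref{lem:walk}}
The binomial distribution with $2t$ trials and success probability $(t+j)/(2t)$ has its mode at $t+j$, where its mass is at least $1/(2t+1)$. With $1+x\le e^x$ this gives
\[
(2t+1)P_t(j)\ge(1+j/t)^{-(t+j)}(1-j/t)^{-(t-j)}\ge e^{-2j^2/t}.
\]
The transition matrix of the walk restricted to $|i|<j$ is symmetric and positive semidefinite. It has the unit eigenvector $j^{-1/2}\cos(\frac{\pi i}{2j})$, with eigenvalue $\cos^2(\frac\pi{4j})\ge e^{-1/j^2}$. The spectral expansion yields $\mu_j(t)\ge e^{-t/j^2}/j$ for every $t\ge0$.

By the Markov property, $\pi_j(t)\ge\mu_j(t-t')\pi_j(t')$ for $1\le t'\le t$. A path with $|S_t|=j$ has left $(-j,j)$ by time $t$, so symmetry gives $\sum_{t'\le t}\pi_j(t')\ge P_t(j)$. Averaging over $t'$, we obtain $\pi_j(t)\ge e^{-t/j^2}P_t(j)/(jt)$. The third bound follows from $jt(2t+1)\le3t^3$.\qed

\begin{thebibliography}{99}\small
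\bibitem{BMM} P.~L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 1998.
\bibitem{BG} H.-J. Bungartz and M. Griebel. Sparse grids. \emph{Acta Numer.} 13, 2004.
\bibitem{Ja} G. Jacobson. Space-efficient static trees and graphs. \emph{FOCS}, 1989.
\bibitem{JWY} Y. Jiao, Y. Wang and Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. \emph{Appl. Comput. Harmon. Anal.} 65, 2023.
\bibitem{KT} B.~S. Kashin and V.~N. Temlyakov. Estimate of approximate characteristics for classes of functions with bounded mixed derivative. \emph{Math. Notes} 58, 1995.
\bibitem{LZ} Y. Li and G. Zhang. Higher order approximation rates for ReLU CNNs in Korobov spaces. arXiv:2501.11275, 2025.
\bibitem{LZ2} Y. Li and G. Zhang. Some super-approximation rates of ReLU neural networks for Korobov functions. arXiv:2507.10345, 2025.
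\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.
\bibitem{LLUZ} W. Luo, Y. Li, R. Urtasun and R. Zemel. Understanding the effective receptive field in deep convolutional neural networks. \emph{NeurIPS}, 2016.
\bibitem{MZ} T. Mao and D.-X. Zhou. Approximation of functions from Korobov spaces by deep convolutional neural networks. \emph{Adv. Comput. Math.} 48, 2022.
\bibitem{SS} I. Safran and O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. \emph{ICML}, 2017.
\bibitem{Si} J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{Te} V. Temlyakov. On the entropy numbers of the mixed smoothness function classes. arXiv:1602.08712, 2016.
\bibitem{Vy} J. Vyb\'iral. Function spaces with dominating mixed smoothness. \emph{Dissertationes Math.} 436, 2006.
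\bibitem{YF} Y. Yang and J. Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.
\bibitem{YFZ} Y. Yang, H. Feng and D.-X. Zhou. On the rates of convergence for learning with convolutional neural networks. arXiv:2403.16459, 2024.
\bibitem{Ya17} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\bibitem{Ya18} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\bibitem{Zh} D.-X. Zhou. Universality of deep convolutional neural networks. \emph{Appl. Comput. Harmon. Anal.} 48, 2020.
\bibitem{ZS} H. Zhou and L. Shi. Simultaneous CNN approximation on manifolds with applications to boundary value problems. arXiv:2605.04126, 2026.
\end{thebibliography}
\end{document}
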